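# A Majority Law for Multi-Day CoVaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nolde, Zhou and Zhou (2022) express CoVaR as an unconditional quantile at an adjusted level and compute the adjustment factor from the tail dependence function. Their one-day forecasts use GARCH filters with heavy-tailed innovations. We ask what the adjustment factor of this model is at a horizon of $h$ days. Its limit is determined by a weighted majority vote: the days receive Dirichlet weights, and the institution must take part in more than half of the shock to the system. The $h$-day losses remain tail dependent, but their tail dependence function describes a unanimous vote, and its error can grow exponentially in $h$. For horizons that grow as the risk level tends to zero, we prove a phase transition at an explicit threshold. We also give a consistent nonparametric estimator of $h$-day CoVaR.

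*Key words:* systemic risk; adjustment factor; tail dependence function; GARCH; Dirichlet distribution; large deviations.

## 1 Introduction

Financial distress builds up over several days, so a measure of systemic risk is needed at more than one horizon. Let $X$ and $Y$ be continuous losses of an institution and of the system, and write $\operatorname{VaR}_X(p)$ for the $(1-p)$-quantile of $X$. The CoVaR of Adrian and Brunnermeier (2016), as modified by Girardi and Ergün (2013), solves
$$\mathbb P\big(Y>\operatorname{CoVaR}_{Y|X}(p)\mid X>\operatorname{VaR}_X(p)\big)=p .$$
Nolde, Zhou and Zhou (2022), henceforth NZZ, introduce the *adjustment factor* $\eta_p=\mathbb P(Y>\operatorname{CoVaR}_{Y|X}(p))/p$. They approximate it by the solution $\eta_p^*$ of $R(1,\eta_p^*)=p$, where $R$ is the tail dependence function. Under a second-order condition they prove $\eta_p/\eta_p^*\to1$. Applying this to GARCH innovations gives one-day forecasts.

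Later work estimates the adjustment factor nonparametrically (arXiv:2511.17180) and extends it to tail independence (Wang, Liu and Li, 2026; Zhong, 2026). These papers place assumptions directly on the joint tail of $(X,Y)$. Das and Fasen-Hartmann (2023) derive CoVaR asymptotics for static networks. For stationary GARCH volatilities, Damek and Mentemeier (2025) obtain the joint tail when both components are at the same probability level. CoVaR instead involves the unequal levels $p$ and $p\eta_p$, and we know of no limit theory for it at horizons beyond one day.

In this paper we determine the adjustment factor $\eta_{p,h}$ of the $h$-day losses in the model of NZZ. Suppose, for example, that the innovations have a logistic, Hüsler–Reiss or bilogistic copula. Let $q$ be the proportion of losses, as opposed to gains, among the extreme innovations of the system. Then, as $p\to0$,
$$\frac{p}{\eta_{p,h}}\to\mathbb P\big\{\mathrm{Bin}(h-1,q)\ge \mathrm{Bin}(h-1,\tfrac12)\big\},\qquad \frac{p}{\eta^*_{p,h}}\to q^{h-1},\tag{1.1}$$
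with independent binomial variables. The two limits agree at $h=1$. For $1/2<q<1$, the first tends to one as $h$ grows and the second tends to zero.

The reason is that an extreme $h$-day system loss is a product of $h$ large innovations. To be equally extreme, as $R$ requires, the institution must share all of them. CoVaR compares a system event of probability about $p^2$ with an institutional event of probability $p$, so sharing half of the total on the logarithmic scale is enough.

Some ingredients are known. Dyszewski and Mikosch (2020) study products of regularly varying vectors, and our formula for the $h$-day tail dependence function is a variant of their result. Our univariate estimates at logarithmic horizons follow ideas of Buraczewski et al. (2016) and Breiman (1965). The contributions are the majority law, the phase transition and the resulting estimator.

Section 2 collects background. Section 3 states the results, Section 4 applies them to the five dependence models of NZZ, and Section 5 concludes. Proofs are in the Supplementary Appendix.

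## 2 Background

The upper tail dependence function of $(X,Y)$ is
$$R(x,y)=\lim_{u\to0}u^{-1}\,\mathbb P\{1-F_X(X)\le ux,\ 1-F_Y(Y)\le uy\}.$$
It is concave and homogeneous of order one. If $R\not\equiv0$, then $p/\eta_p^*$ converges to $R_2(1,0)=\lim_{y\to0}R(1,y)/y$. The exact factor satisfies
$$p/\eta_p=\mathbb P\big(X>\operatorname{VaR}_X(p)\mid Y>\operatorname{VaR}_Y(p\eta_p)\big).\tag{2.1}$$
Thus $p/\eta_p\le1$, and the value one corresponds to the largest possible CoVaR, $\operatorname{VaR}_Y(p^2)$.

We will use Cramér's theorem and the following refinement.

**Proposition 2.1** (Petrov, 1965). *Let $V_1,V_2,\dots$ be i.i.d. and non-lattice, with $\Lambda(t)=\log\mathbb Ee^{tV_1}$ finite on $[0,t_0)$. As $m\to\infty$, uniformly for $t$ in compact subsets of $(0,t_0)$,*
$$\mathbb P\big(V_1+\dots+V_m>m\Lambda'(t)\big)\sim\frac{\exp\{-m(t\Lambda'(t)-\Lambda(t))\}}{t\sqrt{2\pi m\Lambda''(t)}}.$$

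## 3 Methodology

### 3.1 Probabilistic framework

Let $(\xi_t,\zeta_t)$ be i.i.d. copies of an innovation pair $(\xi,\zeta)$. The institution's losses follow
$$X_t=\mu^X_t+\sigma^X_t\xi_t,\qquad \mu_{t+1}^X=\alpha_0^X+\alpha_1^XX_t,\qquad(\sigma^X_{t+1})^2=\beta_0^X+(\beta_1^X\xi_t^2+\beta_2^X)(\sigma_t^X)^2 .$$
The system's losses $Y_t$ follow the same equations with their own parameters and innovations $\zeta_t$. All $\beta$'s are positive. We forecast from time $0$, so $\mu_1$ and $\sigma_1>0$ are constants.

The *$h$-day loss* $X^{(h)}$ is either $X_h$ or $X_1+\dots+X_h$. In both cases
$$X^{(h)}=w_0+\sum_{j=1}^hw_j\sigma_j^X\xi_j,\qquad w_h=1,$$
for constants $w_j$. Define $Y^{(h)}$ likewise. We write $\operatorname{CoVaR}_h(p)$, $\eta_{p,h}$ and $\eta^*_{p,h}$ for the quantities of this pair, and put $L=\log(1/p)$.

The first condition concerns the margins. It holds for the skew-$t$ laws used in the filters of NZZ.

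**Condition A.** The variables $\xi$ and $\zeta$ have continuous distributions. There are positive constants such that, as $x\to\infty$,
$$\mathbb P(|\zeta|>x)\sim c_Yx^{-1/\gamma_Y},\qquad \mathbb P(\zeta>x)\sim q_Yc_Yx^{-1/\gamma_Y},$$
and the same holds for $\xi$ with $c_X,q_X,\gamma_X$.

The second describes the institution on a day when the system moves sharply.

**Condition B.** Conditionally on $|\zeta|>x$, as $x\to\infty$, the *mark*
$$M=\Big(\operatorname{sgn}\zeta,\ \ \xi,\ \ \frac{c_Y|\xi|^{1/\gamma_X}}{c_X|\zeta|^{1/\gamma_Y}},\ \ \frac{\gamma_Y\log^+|\xi|}{\gamma_X\log|\zeta|}\Big)$$
converges in distribution on $\{\pm1\}\times[-\infty,\infty]\times[0,\infty]^2$ to $M^*=(\Theta,\xi^*,W,\Xi)$. The law of $\xi^*$ has no finite atoms, $\mathbb P(\Xi=1/2)=0$, and
$$b:=\mathbb P(W>0,\ \xi^*>0\mid\Theta=1)>0 .$$

Condition A forces $W<\infty$ and $\Xi\le1$. Moreover, $\Xi=1$ on $\{W>0\}$, and $|\xi^*|=\infty$ on $\{\Xi>0\}$. The variable $\Xi$ is the institution's *participation* in the shock. It is a random version of the slope in the conditional model of Heffernan and Tawn (2004).

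By Theorem 3.1(ii) with $h=1$, the constant $b$ is $R_2(1,0)$ for the innovations, so $b>0$ means tail dependence. Its two-sided counterpart is
$$\bar b=\mathbb P(W>0).$$

### 3.2 The adjustment factor at a fixed horizon

Let $(\Theta_j,\xi_j^*,W_j,\Xi_j)$, $j\le h$, be independent copies of $M^*$, the last one conditioned on $\Theta_h=1$. Independently, let $(D_1,\dots,D_h)$ be uniform on the unit simplex.

When some $\xi_j^*$ is infinite, let $J$ be the last such index and put
$$\Delta=w_J\operatorname{sgn}\xi^*_J+\sqrt{\beta_1^X}\sum_{j>J}w_j\xi_j^*\prod_{J<i<j}\big(\beta_1^X(\xi_i^*)^2+\beta_2^X\big)^{1/2}.$$
Only the sign of $\Delta$ matters: it records whether the institution ends with a loss or a gain. If $J=h$, or if $X^{(h)}=X_h$ and $\alpha_1^X=0$, it is the sign of $\xi_h^*$.

**Theorem 3.1.** *Assume Conditions A and B, fix $h\ge1$ and let $p\to0$.*

*(i) The adjustment factor satisfies*
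$$\frac{p}{\eta_{p,h}}\to\pi_h:=\mathbb P\Big(\sum_{j=1}^hD_j\Xi_j>\frac12,\ \Delta>0\Big)>0,\tag{3.1}$$
*and*
$$\operatorname{CoVaR}_h(p)\sim\sigma_1^Y(\beta_1^Y)^{(h-1)/2}\left\{\frac{\pi_h\,q_Y\,c_Y^h\,(2L)^{h-1}}{(h-1)!\,p^2}\right\}^{\gamma_Y}.\tag{3.2}$$

*(ii) The $h$-day losses have the tail dependence function*
$$R^{(h)}(x,y)=\mathbb E\min\Big\{y,\ x\,\frac{q_Y}{q_X}W_1\cdots W_h\mathbf 1\{\xi_h^*>0\}\Big\},$$
*and $p/\eta^*_{p,h}\to\pi_h^*:=b\,\bar b^{\,h-1}$.*

*(iii) For $h\ge2$, we have $\eta_{p,h}/\eta_{p,h}^*\to1$ if and only if $\bar b=1$. If $\bar b<1$, then $\pi_h>\pi_h^*$ and*
$$\pi_h/\pi_h^*\ge\tfrac12\,\bar b^{\,-\lfloor(h-1)/2\rfloor}.$$

Hence $\operatorname{VaR}_{Y^{(h)}}(p\eta^*_{p,h})$ understates CoVaR by the factor $(\pi_h/\pi_h^*)^{\gamma_Y}$, even when $R^{(h)}$ and the margins are known. This does not contradict the theorem of NZZ. It shows that when $\bar b<1$, their second-order condition on the joint tail fails for the $h$-day losses at every $h\ge2$.

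There is a closed form when $\Xi=\mathbf 1\{W>0\}$. Let $N\sim\mathrm{Bin}(h-1,\bar b)$ and $N'\sim\mathrm{Bin}(h-1,1/2)$ be independent, and put $r_0=\mathbb P(\xi^*>0\mid\Theta=1)$. The $D_j$ are the spacings of $h-1$ uniform variables, so a sum of $k$ of them exceeds $1/2$ with probability $\mathbb P(N'<k)$. Whenever $\Delta$ has the sign of $\xi_h^*$, this gives
$$\pi_h=b\,\mathbb P(N\ge N')+(r_0-b)\,\mathbb P(N>N').\tag{3.3}$$

### 3.3 Growing horizons

As $h\to\infty$, the vote in (3.1) converges to $v_0:=\mathbb E\,\Xi$. As in Condorcet's jury theorem, the outcome depends on whether $v_0$ exceeds $1/2$. In practice $h$ need not be small compared with $L$, so we now let both grow together. Put
$$U=\tfrac12\log(\beta_1^X\xi^2+\beta_2^X),\qquad V=\tfrac12\log(\beta_1^Y\zeta^2+\beta_2^Y).$$

**Condition C.** The conditional means vanish, $(X^{(h)},Y^{(h)})=(X_h,Y_h)$, and the stationarity conditions $\mathbb EU<0$ and $\mathbb EV<0$ hold.

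Let $\Lambda_X(s)=\log\mathbb Ee^{sU}$ and $\Lambda_Y(t)=\log\mathbb Ee^{tV}$. These strictly convex functions diverge at $1/\gamma_X$ and $1/\gamma_Y$, so they have unique positive roots $\kappa_X$ and $\kappa_Y$. For $0<\lambda<\infty$, define
$$x_\lambda=\min_{s\ge\kappa_X}\frac{1+\lambda\Lambda_X(s)}{s},\qquad y_\lambda=\min_{t\ge\kappa_Y}\frac{2+\lambda\Lambda_Y(t)}{t}.$$
Let $\theta$ be the unique minimizer in the second expression, and set
$$v_\lambda=\frac{y_\lambda}{2x_\lambda}\,\frac{\mathbb E[Ue^{\theta V}]}{\mathbb E[Ve^{\theta V}]},\qquad r_\lambda=\frac{\mathbb E[\zeta_+^\theta\mathbf 1\{\xi>0\}]}{\mathbb E\,\zeta_+^\theta}.$$
We have $r_\lambda>0$ because $b>0$. For large $\lambda$ the minimizers are $\kappa_X$ and $\kappa_Y$, so all these quantities become constant. We assign those values to $\lambda=\infty$.

**Theorem 3.2.** *Assume Conditions A–C. The function $\lambda\mapsto v_\lambda$ is continuous on $[0,\infty]$. Let $p\to0$ and $h\to\infty$ with $h/L\to\lambda\in[0,\infty]$.*

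*(i) If $v_\lambda>1/2$, then $p/\eta_{p,h}\to r_\lambda$.*

*(ii) If $v_\lambda<1/2$, then eventually $p/\eta_{p,h}\le e^{-c_0\min(h,L)}$ for some $c_0>0$.*

At $\lambda=0$ the threshold does not involve the GARCH parameters. At the other end,
$$v_\infty=1-\frac{\mathrm{KL}(Q_Y\,\|\,Q_X)}{\mathrm{KL}(Q_Y\,\|\,\mathbb P)},\qquad dQ_X=e^{\kappa_XU}d\mathbb P,\quad dQ_Y=e^{\kappa_YV}d\mathbb P,$$
where KL denotes relative entropy.

### 3.4 Estimation and consistency

Fix $h$. Suppose that the filter parameters are known and that $n$ i.i.d. innovation pairs are available. Let $\mathcal I$ index the $k$ largest $|\zeta_i|$, and let $u_n$ be the next largest value. Given tail index estimators, put
$$\hat c_Y=\frac kn\,u_n^{1/\hat\gamma_Y},\qquad\hat q_Y=\frac1k\sum_{i\in\mathcal I}\mathbf 1\{\zeta_i>0\},\qquad\hat\Xi_i=\frac{\hat\gamma_Y\log^+|\xi_i|}{\hat\gamma_X\log|\zeta_i|}.$$

Draw $i_1,\dots,i_{h-1}$ uniformly from $\mathcal I$, draw $i_h$ uniformly from $\{i\in\mathcal I:\zeta_i>0\}$, and draw $D$ uniformly from the simplex, all independently. Let $\hat\pi_h$ be the resampling probability that both of the following hold:

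- $\sum_jD_j\hat\Xi_{i_j}>1/2$;
- the innovations $\xi_{i_1},\dots,\xi_{i_h}$ produce $X^{(h)}>0$.

Define $\widehat{\operatorname{CoVaR}}_h(p)$ by inserting $\hat\pi_h,\hat q_Y,\hat c_Y,\hat\gamma_Y$ in (3.2).

**Condition D.** As $n\to\infty$, we have $k\to\infty$, $k/n\to0$ and $p\to0$. In probability, $\hat\gamma_X\to\gamma_X$ and $(\hat\gamma_Y-\gamma_Y)\log(n/p)\to0$.

The last requirement holds when $\hat\gamma_Y$ converges at a polynomial rate and $L=O(\log n)$.

**Theorem 3.3.** *Under Conditions A, B and D, $\widehat{\operatorname{CoVaR}}_h(p)/\operatorname{CoVaR}_h(p)\to1$ in probability.*

### 3.5 Extension to unequal risk levels

Let the distress event have level $p_1$ and the conditional quantile have level $p_2$, and write CoVaR as $\operatorname{VaR}_{Y^{(h)}}(p_2\eta)$. Suppose that $p_1\to0$, that $\log p_1/\log(p_1p_2)\to\tau\in(0,1)$ and that $\mathbb P(\Xi=\tau)=0$. The proof of (3.1) then gives
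$$p_1/\eta\to\mathbb P\Big(\sum_jD_j\Xi_j>\tau,\ \Delta>0\Big).$$
The choice of levels therefore sets the required majority.

## 4 Application

We evaluate the limits for the five dependence models listed in Appendix S2 of NZZ. For the logistic families we exclude independence, that is, we take the dependence parameter below one and $\psi_1,\psi_2>0$.

**Proposition 4.1.** *In each case below, Condition B holds with $\Xi=\mathbf 1\{W>0\}$, so that $v_0=\bar b$.*

1. *For the logistic, Hüsler–Reiss and bilogistic copulas with margins satisfying Condition A, $b=r_0=1$ and $\bar b=q_Y$.*
2. *For the asymmetric logistic copula with such margins, $b=\psi_2$, $\bar b=q_Y\psi_2$ and $r_0=\psi_2+(1-\psi_2)\mathbb P(\xi>0)$.*
3. *For the bivariate $t$ distribution with parameters $\nu$ and $\rho$, $\bar b=1$ and $b=r_0=\mathbb P\big(t_{\nu+1}\le\rho\sqrt{(\nu+1)/(1-\rho^2)}\big)$.*

In the first case $\xi_h^*=+\infty$, so (3.3) gives (1.1) for both daily and cumulative losses. The limit depends on the balance of gains and losses, and not on the dependence parameter. Gains matter because they raise the system's volatility, and under these copulas the institution's participation in them is zero.

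**Table 1.** The true limit $\pi_h$ in case 1, with $\pi_h^*$ in parentheses.

| $q_Y$ | $h=1$ | $h=2$ | $h=5$ | $h=10$ | $h\to\infty$ |
|---|---|---|---|---|---|
| 0.25 | 1 (1) | 0.625 (0.250) | 0.344 (0.004) | 0.187 ($4\times10^{-6}$) | 0 (0) |
| 0.50 | 1 (1) | 0.750 (0.500) | 0.637 (0.063) | 0.593 (0.002) | 1/2 (0) |
| 0.75 | 1 (1) | 0.875 (0.750) | 0.872 (0.316) | 0.916 (0.075) | 1 (0) |

With symmetric tails and $\gamma_Y=1/4$, ten-day CoVaR is asymptotically about $4.2$ times the value obtained from the tail dependence function.

For the $t$ distribution, $\pi_h=\pi_h^*=b$ at every fixed horizon, but a transition can occur later. If $\beta_2^X<1$ and $\beta_1^X$ is small enough, then $\mathbb E[Ue^{\kappa_YV}]<0$, so $v_\infty<0$ while $v_0=1$. By Theorem 3.2, $p/\eta_{p,h}$ has a positive limit when $h$ is a small multiple of $L$. It vanishes at least like a power of $p$ when $h$ is a large multiple.

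## 5 Conclusion

In GARCH models with heavy-tailed innovations, multi-day CoVaR is governed by the institution's share of the system's logarithmic shock. The tail dependence function gives the correct limit only when the institution is jointly extreme with the system in all of its extreme moves, including gains.

The results have limitations. The approximations are asymptotic in $\log(1/p)$, so convergence can be slow, and we have not studied finite-sample accuracy or the effect of estimating the filters. For growing horizons, cumulative losses and the tie $v_\lambda=1/2$ remain open.

# Supplementary Appendix

We write $a_{i:j}=a_i+\dots+a_j$, and $C$ denotes a constant that may change between occurrences. To prove $p/\eta_p\to\pi>0$, it suffices to show that
$$\mathbb P\big(X>\operatorname{VaR}_X(p)\mid Y>\operatorname{VaR}_Y(zp^2)\big)\to\pi\quad\text{for every }z>0.\tag{S1}$$
Indeed, the joint probability of the two events is then asymptotic to $z\pi p^2$. It is non-decreasing in $z$ and equals $p^2$ at $z=\eta_p/p$.

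## S1 Proof of Theorem 3.1

Put $S_j=\gamma_X^{-1}\log^+|\xi_j|$ and $T_j=\gamma_Y^{-1}\log^+|\zeta_j|$. Let $M_j$ be the mark of day $j$, defined arbitrarily when $|\zeta_j|\le1$. Let $K_X=\sigma_1^X(\beta_1^X)^{(h-1)/2}$, and define $K_Y$ likewise. We need two lemmas.

**Lemma S1.1.** *As $t\to\infty$, $\mathbb P(T_{1:h}>t)\sim c_Y^ht^{h-1}e^{-t}/(h-1)!$. Given $T_{1:h}>t$, the overshoot $T_{1:h}-t$, the vector $(T_j/t)_{j\le h}$ and the marks converge jointly in distribution. The limits are a standard exponential variable $E$, the vector $D$ and $h$ copies of $M^*$, all independent.*

**Lemma S1.2.** *The following deterministic statements hold, as do their analogues for $Y^{(h)}$.*

*(a) $|X^{(h)}|\le Ce^{\gamma_XS_{1:h}}$.*

*(b) If $\xi_j\to\xi_j^*$ for all $j$ and some limit is infinite, then $X^{(h)}/(\sigma_J^X|\xi_J|)\to\Delta$ and $\log(\sigma_J^X|\xi_J|)=\gamma_XS_{1:h}+O(1)$.*

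*(c) If all limits are infinite, then $X^{(h)}\sim\operatorname{sgn}(\xi_h)K_Xe^{\gamma_XS_{1:h}}$.*

*Proof of Lemma S1.1.* For a continuous $f\ge0$ on the mark space, put $G_f(u)=e^u\,\mathbb E[f(M);T>u]$. Then $G_f(u)\le C\min(1,e^u)$, and $G_f(u)\to c_Y\mathbb Ef(M^*)$ as $u\to\infty$. By Fubini's theorem,
$$\mathbb E[e^Tf(M);T\le x]=\int_0^xG_f(u)\,du+O(1).$$
Hence the measures $\mu_{f,t}(A)=t^{-1}\mathbb E[e^Tf(M);T/t\in A]$ satisfy
$$\mu_{f,t}[0,x]\to x\,c_Y\mathbb Ef(M^*),\qquad\mu_{f,t}[0,x]\le C(1+x).\tag{S2}$$
Take $v\ge0$ and a bounded continuous $\phi$. Conditioning on the first $h-1$ days gives
$$\frac{e^{t+v}}{t^{h-1}}\,\mathbb E\Big[\phi\big(\tfrac{T_1}t,\dots,\tfrac{T_{h-1}}t\big)\prod_{j\le h}f_j(M_j);\,T_{1:h}>t+v\Big]=\int\phi(a)\,G_{f_h}\big(v+t(1-a_{1:h-1})\big)\prod_{j<h}\mu_{f_j,t}(da_j).$$
By (S2) and the bound on $G_{f_h}$, the right side converges to
$$c_Y^h\prod_{j\le h}\mathbb Ef_j(M^*)\int_{a\ge0,\ a_{1:h-1}<1}\phi(a)\,da.$$
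The region of integration has volume $1/(h-1)!$, and both claims follow. ∎

*Proof of Lemma S1.2.* The volatilities are bounded below. The ratio
$$\sigma_{j+1}^2/\sigma_j^2=\beta_0/\sigma_j^2+\beta_1\xi_j^2+\beta_2$$
therefore lies between positive constant multiples of $\max(1,\xi_j^2)$. This gives (a) and the second claim of (b).

For $j<J$ we have $\sigma_j|\xi_j|\le C\sigma_J=o(\sigma_J|\xi_J|)$. Further, $\sigma_{J+1}/(\sigma_J|\xi_J|)\to\sqrt{\beta_1}$, and $\sigma_{j+1}^2/\sigma_j^2\to\beta_1(\xi_j^*)^2+\beta_2$ for $j>J$. This proves (b). In (c), $J=h$ and $\sigma_{j+1}/\sigma_j\sim\sqrt{\beta_1}|\xi_j|$ for every $j$. ∎

We now prove the theorem. By Lemma S1.2(a), the event $A_t=\{Y^{(h)}>K_Ye^{\gamma_Yt}\}$ lies in $\{T_{1:h}>t-C\}$. Given the latter event, all $T_j$ tend to infinity and the overshoot has a continuous limit law. By Lemma S1.2(c), $A_t$ thus differs from $\{T_{1:h}>t,\ \zeta_h>0\}$ by an event of negligible relative probability. Consequently
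$$\mathbb P(A_t)\sim q_Yc_Y^ht^{h-1}e^{-t}/(h-1)!.\tag{S3}$$
The convergence in Lemma S1.1 also holds given $A_t$, with the last mark conditioned on $\Theta_h=1$. By Skorokhod's representation we may treat it as almost sure. The same argument, with the sign of $\xi$ as the only mark, gives the analogue of (S3) for $X^{(h)}$.

*Part (i).* Choose $t$ with $\mathbb P(A_t)=zp^2$. By (S3) and its analogue, $t\sim2L$ and $\log\operatorname{VaR}_{X^{(h)}}(p)\sim\gamma_XL$. Given $A_t$,
$$S_{1:h}/L\to2\sum_jD_j\Xi_j .$$
The sum equals $1/2$ with probability zero, because $\mathbb P(\Xi=1/2)=0$ and $D$ is uniform on the simplex.

If the sum is below $1/2$, then eventually $X^{(h)}<\operatorname{VaR}_{X^{(h)}}(p)$, by Lemma S1.2(a).

If it is above $1/2$, some $\xi_j^*$ is infinite. In that case $\Delta\ne0$ almost surely. Indeed, either $J=h$ and $\Delta=\pm1$, or $\Delta$ is a non-constant affine function of the finite variable $\xi_h^*$, which has no finite atoms. By Lemma S1.2(b), eventually $X^{(h)}>\operatorname{VaR}_{X^{(h)}}(p)$ exactly when $\Delta>0$.

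This proves (S1) with $\pi=\pi_h\ge b\bar b^{\,h-1}>0$. Solving (S3) at probability $p\eta_{p,h}\sim p^2/\pi_h$ gives (3.2).

*Part (ii).* Let $\bar F_X,\bar F_Y$ be the survival functions of the $h$-day losses. Put $\widetilde W=(q_Y/q_X)W_1\cdots W_h\mathbf 1\{\xi_h^*>0\}$. Given $A_t$, we claim that
$$\bar F_Y(Y^{(h)})/\bar F_X(X^{(h)})\to\widetilde W.$$
There are three cases.

- If all $W_j>0$ and $\xi_h^*>0$, then $S_{1:h}\sim T_{1:h}$. The claim follows from Lemma S1.2(c) and (S3) for both margins.
- If all $W_j>0$ and $\xi_h^*<0$, then $X^{(h)}\to-\infty$, and the ratio tends to zero.
- If some $W_j=0$, then $S_{1:h}-T_{1:h}\to-\infty$. The ratio tends to zero by Lemma S1.2(a) and (S3) for both margins.

Also $\bar F_Y(Y^{(h)})/\mathbb P(A_t)\to e^{-E}$, which is uniform and independent of $\widetilde W$. Hence
$$R^{(h)}(x,y)=y\,\mathbb P(ye^{-E}<x\widetilde W)=\mathbb E\min(y,x\widetilde W).$$
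Its slope in $y$ at $(1,0)$ is $\mathbb P(\widetilde W>0)=b\bar b^{\,h-1}$.

*Part (iii).* If $\bar b=1$, then all $\Xi_j=1$ and $J=h$, so $\pi_h=b=\pi_h^*$.

In general, restrict (3.1) to $\{W_h>0,\xi_h^*>0\}$ and use $\Xi_j\ge\mathbf 1\{W_j>0\}$. This gives $\pi_h\ge b\,\mathbb P(N\ge N')$. For $\bar b<1$ and $h\ge2$,
$$\mathbb P(N\ge N')\ge\mathbb P(N=h-1)+\mathbb P(N=N'=0)>\bar b^{\,h-1}.$$
With $m=\lceil(h-1)/2\rceil$, we also have $\mathbb P(N\ge N')\ge\mathbb P(N\ge m)\,\mathbb P(N'\le m)\ge\bar b^{\,m}/2$. ∎

## S2 Proof of Theorem 3.2

The theorem reduces to the following lemma. Continuity of $v_\lambda$ is clear on $(0,\infty]$, and we establish it at $0$ in the last case of the proof.

**Lemma S2.1.** *Let $x=\operatorname{VaR}_{X_h}(p)$, and let $y$ satisfy $\log\mathbb P(Y_h>y)\sim-2L$. If $v_\lambda>1/2$, then $\mathbb P(X_h>x\mid Y_h>y)\to r_\lambda$. If $v_\lambda<1/2$, this probability is eventually at most $e^{-c_0\min(h,L)}$ for some $c_0>0$.*

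Part (i) then follows from (S1). If part (ii) failed, we would have $\log(\eta_{p,h}/p)=o(\min(h,L))$ along a subsequence. The lemma with $y=\operatorname{CoVaR}_h(p)$ would then contradict (2.1).

To prove the lemma, put $H=h-1$ and number the days backwards from $0$. Then $(X_h,Y_h)=(\sigma^X\xi_0,\sigma^Y\zeta_0)$, where
$$(\sigma^Y)^2=\sum_{m=0}^{H}\omega_me^{2V_{1:m}},\qquad\omega_m=\beta_0^Y\ (m<H),\quad\omega_H=(\sigma_1^Y)^2.\tag{S4}$$
In particular, for $t>0$,
$$\log\sigma^Y=\max_{m\le H}V_{1:m}+O(\log h),\qquad\mathbb E(\sigma^Y)^t\le h^Ce^{H\Lambda_Y(t)^+}.\tag{S5}$$
The same holds for $\sigma^X$ with $U$ in place of $V$.

For an index $\ell$, we split $(\sigma^Y)^2=\sigma_-^2+\sigma_+^2$ into the terms with $m<\ell$ and those with $m\ge\ell$. Then $\sigma_+=e^{V_{1:\ell}}\sigma'$, where $\sigma'$ depends only on the days with index above $\ell$.

### The case $0<\lambda<\infty$

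*Step 1: margins.* For $z>0$, let $I(z)=\max_{t\ge\kappa_Y}\{tz-\lambda\Lambda_Y(t)\}$. We claim that both $\mathbb P(\sigma^Y>e^{zL})$ and $\mathbb P(Y_h>e^{zL})$ equal $p^{I(z)+o(1)}$.

The upper bound is Markov's inequality with (S5). For the lower bound, let $t$ be the maximizer and $\tau=z/\Lambda_Y'(t)$. Either $\tau=\lambda$, or $t=\kappa_Y$ and $\tau\le\lambda$. Cramér's theorem for $V_{1:m}$, with $m=\min(H,\lfloor\tau L\rfloor)$, gives the exponent $tz-\tau\Lambda_Y(t)=I(z)$.

The function $I$ is continuous and strictly increasing, and
$$I(y_\lambda)=\theta y_\lambda-\lambda\Lambda_Y(\theta)=2.\tag{S6}$$
Thus $\log y\sim y_\lambda L$, and likewise $\log x\sim x_\lambda L$. Only these two relations for $x$ and $y$ are used in Steps 2–4.

*Step 2: the institution's volatility.* The function $\Lambda(s,t)=\log\mathbb Ee^{sU+tV}$ is smooth near $(0,\theta)$, by Hölder's inequality. Let $a=\mathbb E[Ue^{\theta V}]/\mathbb E[Ve^{\theta V}]$. Then
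$$ay_\lambda=2v_\lambda x_\lambda,\qquad\Lambda(s,\theta-as)=\Lambda_Y(\theta)+O(s^2).$$

Suppose $v_\lambda>1/2$, and fix $z\in(x_\lambda,ay_\lambda)$. On $\{Y_h>y,\ \log\sigma^X\le zL\}$, some $m\le H$ satisfies
$$V_{1:m}+\log|\zeta_0|\ge y_\lambda L-o(L),\qquad U_{1:m}\le zL+o(L).$$
Apply Markov's inequality with $s<0$ and $t=\theta-as$, and sum over $m$. By (S6) and $\Lambda_Y(\theta)\ge0$, the event has probability at most $p^{g+o(1)}$, where
$$g=sz+ty_\lambda-\lambda\Lambda(s,t)^+=2+s(z-ay_\lambda)+O(s^2).$$
This exceeds $2$ for small $|s|$. Hence $\sigma^X/x\to\infty$ in probability given $Y_h>y$.

Suppose $v_\lambda<1/2$. Take a small $s>0$ and $t=\theta-a^+s$. For all $m,m'\le H$,
$$\log\mathbb Ee^{sU_{1:m}+tV_{1:m'}}\le H\max\{0,\Lambda(s,t),\Lambda_X(s),\Lambda_Y(t)\}\le H\{\Lambda_Y(\theta)+O(s^2)\}.$$
Also $\mathbb E|\xi|^s|\zeta|^t<\infty$. Markov's inequality and (S5) give $\mathbb P(X_h>x,Y_h>y)\le p^{g+o(1)}$ with
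$$g=2+s(x_\lambda-a^+y_\lambda)+O(s^2)>2.$$
This proves the second claim of the lemma.

*Step 3: a ratio limit.* Let $F(z)=\mathbb P(\log\sigma^Y>z)$. We show that
$$F(z-u)/F(z)\to e^{\theta u}\quad\text{for fixed }u\text{ and every }z\sim y_\lambda L.\tag{S7}$$
Take $\tau=y_\lambda/\Lambda_Y'(\theta)\le\lambda$ and $\ell=\lfloor\tau L/2\rfloor$. For $t\ge\theta$,
$$\mathbb P(\log\sigma_->z-C)\le p^{\,ty_\lambda-\tau\Lambda_Y(t)/2+o(1)}.$$
At $t=\theta$ the exponent is at least $2$ and has derivative $y_\lambda/2>0$. So this probability is $o(F(z))$.

With $F_+(z)=\mathbb P(\log\sigma_+>z)$, it follows that for every $\varepsilon>0$,
$$F_+(z)\le F(z)\le(1+o(1))F_+(z-\varepsilon).$$
Hence $F_+(z)=p^{2+o(1)}$ for all $z\sim y_\lambda L$, and it suffices to prove (S7) for $F_+$.

Write $F_+(z)=\mathbb E\,G(z-\log\sigma')$, where $G(w)=\mathbb P(V_{1:\ell}>w)$. If $|w/\ell-\Lambda_Y'(\theta)|>\varepsilon$, Chernoff's bound with a parameter slightly above or below $\theta$ gives
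$$G(w)\le\exp\{-\theta w+\ell\Lambda_Y(\theta)-c_0\ell\},$$
where $c_0>0$ depends on $\varepsilon$. By (S5) for $\sigma'$ and (S6), such $w$ contribute at most $p^{2+o(1)}e^{-c_0\ell}$ to $F_+(z)$. The same applies to $F_+(z-u)$.

For the remaining $w$, Proposition 2.1 gives $G(w-u)/G(w)\sim e^{t_wu}$ uniformly, where $\Lambda_Y'(t_w)=w/\ell$. Letting $\varepsilon\to0$ proves (S7).

*Step 4: the last day.* Fix $\theta'\in(\theta,1/\gamma_Y)$. Since (S7) holds along every sequence, there is $\varepsilon>0$ such that eventually $F(z-1)\le e^{\theta'}F(z)$ whenever $|z/L-y_\lambda|\le2\varepsilon$. Therefore
$$F(\log y-u)\le e^{\theta'(u+1)}F(\log y)\qquad(0\le u\le\varepsilon L).$$
For $u>\varepsilon L$, the same inequality follows from Markov's bound $F(\log y-u)\le e^{\theta u}p^{2+o(1)}$. Dominated convergence now gives, for every Borel set $A$,
$$\frac{\mathbb P(Y_h>y,\ \xi_0\in A)}{F(\log y)}=\mathbb E\Big[\frac{F(\log y-\log\zeta)}{F(\log y)};\ \zeta>0,\ \xi\in A\Big]\to\mathbb E[\zeta_+^\theta;\xi\in A].\tag{S8}$$
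If $v_\lambda>1/2$, then $\sigma^X/x\to\infty$ by Step 2. As $\xi$ has no atom at zero, $\mathbb P(X_h>x\mid Y_h>y)\to r_\lambda$.

### The case $\lambda=\infty$

Compare $h$ with $h'=\lfloor KL\rfloor$, using the same innovations in (S4). For $0<t<\min(2,\kappa_Y)$, subadditivity gives
$$\mathbb E\big|(\sigma_h^Y)^2-(\sigma_{h'}^Y)^2\big|^{t/2}\le Ce^{h'\Lambda_Y(t)},\qquad\Lambda_Y(t)<0.$$
The analogous bound holds for $X$. For large $K$, both $X_h/X_{h'}$ and $Y_h/Y_{h'}$ are therefore $1+O(p)$, outside an event of probability $O(p^3)$.

By (S7) and (S8), multiplying $y$ by $1+o(1)$ changes $\mathbb P(Y_{h'}>y)$ by a factor $1+o(1)$. The quantile asymptotics of Step 1 and the conclusions of Steps 2 and 4 thus carry over from $h'$ to $h$. For large $K$, the constants at $\lambda=K$ are those at $\lambda=\infty$.

### The case $\lambda=0$

Here $h$ may grow arbitrarily slowly, so we need estimates accurate to a factor $e^{o(h)}$. Redefine $S=U/\gamma_X$ and $T=V/\gamma_Y$, and put $t=\gamma_Y^{-1}\log y$. Both $S$ and $T$ are bounded below by some $-K\le0$, and their tails are asymptotic to constant multiples of $e^{-u}$. Given $T>u$, the ratio $S/T$ converges in law to $\Xi$.

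We have $\mathbb P(Y_h>y)\ge e^{-t}/C$, since $\sigma^Y$ is bounded below. By (S5), $\mathbb P(Y_h>y)\le e^{-(1-\varepsilon)t+o(L)}$ for each $\varepsilon>0$. Hence $t\sim2L$, and likewise $\log x\sim\gamma_XL$.

*Step 1: a change of measure.* Let $Q$ have density $e^{(1-\delta)T}/\varphi$, where $\varphi=\mathbb Ee^{(1-\delta)T}$. The calculation leading to (S2) applies to the present $T$. It shows that, as $\delta\downarrow0$, $\delta\varphi$ tends to a positive constant and
$$(\delta T,\delta S)\to(E,E\,\Xi)\quad\text{in law under }Q,$$
with $E$ standard exponential and independent of $\Xi$. Moreover,
$$\mathbb E_Qe^{\delta\max(|S|,|T|)/2}\le C\varphi^{-1}\big(\mathbb Ee^{(1-\delta/2)S}+\mathbb Ee^{(1-\delta/2)T}\big)\le C.\tag{S9}$$
So moments converge, and $\mathbb E_QS/\mathbb E_QT\to v_0$.

As $\lambda\downarrow0$, we have $x_\lambda\to\gamma_X$, $y_\lambda\to2\gamma_Y$ and $\theta\to1/\gamma_Y$. The preceding limit therefore also proves $v_\lambda\to v_0$.

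*Step 2: comparison with $Q$.* Choose $\delta$ with $\mathbb E_QT=t/H$. Then $\delta\sim H/t\to0$ and $\varphi\to\infty$. Let days $1,\dots,H$ be i.i.d. under $Q$.

Uniformly in $z>0$, both $\mathbb P(\zeta>z)$ and $\mathbb P(e^V>z)$ are within constant factors of $\min(1,z^{-1/\gamma_Y})$. Keeping only the last term of (S4) gives
$$\mathbb P(Y_h>y)\ge C^{-1}e^{-t}\varphi^H\,\mathbb E_Q[e^{\delta T_{1:H}};T_{1:H}\le t]\ge C^{-1}\varphi^He^{-(1-\delta)t-\sqrt H}.\tag{S10}$$
The last step applies Lyapunov's central limit theorem to the event $\{-\sqrt H\le\delta(T_{1:H}-t)\le0\}$.

Put $a=\sqrt{\beta_1^Y}/2$, and let $A$ be an event determined by days $1,\dots,H$. Integrating out day $0$ gives
$$\mathbb P(e^{V_0}\sigma^Y>ay,\ A)\le h^Ce^{-(1-\delta)t}\sum_{m=0}^H\mathbb E[e^{(1-\delta)T_{1:m}};A].\tag{S11}$$
The $m$th term is at most $\varphi^m$, and also at most $e^{K(H-m)}\varphi^HQ(A)$. Once $\varphi\ge e^K$, the geometric mean of these bounds is at most $\varphi^HQ(A)^{1/2}$. With (S10), this yields
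$$\mathbb P(e^{V_0}\sigma^Y>ay,\ A)\le e^{o(h)}\,Q(A)^{1/2}\,\mathbb P(Y_h>y).\tag{S12}$$

Call a probability *exponentially small* if it is eventually at most $e^{-c_0h}$ for some $c_0>0$. By (S9) and Chernoff's bound, $Q(|S_{1:H}/t-v_0|>\varepsilon)$ is exponentially small. Also $\log\sigma^X=\gamma_XS_{1:H}+O(h)$, because $S$ is bounded below. Since $Y_h>y$ implies $e^{V_0}\sigma^Y>2ay$, (S12) shows that
$$\mathbb P\big(|\log\sigma^X-2v_0\gamma_XL|>\varepsilon L\mid Y_h>y\big)\ \text{ is exponentially small for every }\varepsilon>0.\tag{S13}$$

*Step 3: the last day.* Split $\sigma^Y$ at $\ell=\lfloor H/2\rfloor$, and put $A_\pm=\{e^{V_0}\sigma_\pm>ay\}$. Then $\{Y_h>y\}\subset A_-\cup A_+$. As in (S11),
$$\mathbb P(A_-)/\mathbb P(Y_h>y)\le e^{o(h)}\varphi^{\ell-H},$$
which is exponentially small. The event $A_+$ has probability at most $C\,\mathbb P(Y_h>y)$, and it is invariant under permutations of days $0,\dots,\ell$. This has two consequences.

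First, $\mathbb P(S_0>\varepsilon t,A_+)=\mathbb P(S_1>\varepsilon t,A_+)$. By (S9) and (S12), $\mathbb P(S_0>\varepsilon t\mid Y_h>y)$ is exponentially small. Together with (S13), this proves the lemma when $v_0<1/2$.

Second, for fixed $u$,
$$\mathbb P(T_0\le u,\ A_+)=\mathbb E\Big[\ell^{-1}\sum_{j=1}^\ell\mathbf 1\{T_j\le u\};\ A_+\Big].$$
Since $Q(T\le u)\to0$, the average exceeds $\varepsilon$ with exponentially small $Q$-probability. By (S12), the right side is at most $(C\varepsilon+o(1))\,\mathbb P(Y_h>y)$. Thus $\zeta_0\to\infty$ in probability given $Y_h>y$.

Given $\sigma^Y$, the event $\{Y_h>y,\ \zeta_0>u\}$ is an exceedance of $\zeta_0$ over a level at least $u$. Letting $u\to\infty$, Condition B shows that the law of $\xi_0$ given $Y_h>y$ converges to that of $\xi^*$ given $\Theta=1$. If $v_0>1/2$, then $\sigma^X/x\to\infty$ by (S13). As $\xi^*$ has no atom at zero, $\mathbb P(X_h>x\mid Y_h>y)\to r_0$. ∎

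## S3 Proof of Theorem 3.3

Given $u_n$, the pairs indexed by $\mathcal I$, taken in random order, are i.i.d. with the law of $(\xi,\zeta)$ given $|\zeta|>u_n$. Since $k\to\infty$ and $u_n\to\infty$ in probability, the empirical law of their marks converges weakly in probability to the law of $M^*$. Estimating the tail indices multiplies the last coordinate by a factor tending to one, so it does not change this limit. In particular, $\hat q_Y\to q_Y$ in probability.

Every subsequence has a further subsequence along which this convergence is almost sure. Along it, the resampled marks converge in law to those of Section 3.2. As in Section S1, the limiting vote is almost surely not tied. When it exceeds $1/2$, Lemma S1.2(b) shows that the resampled loss eventually has the sign of $\Delta\ne0$. Hence $\hat\pi_h\to\pi_h$ in probability.

Finally, $(k/n)u_n^{1/\gamma_Y}\to c_Y$ in probability, and $\log u_n=O_{\mathbb P}(\log n)$. Condition D gives $\hat c_Y\to c_Y$ and $(L^{h-1}/p^2)^{\hat\gamma_Y-\gamma_Y}\to1$ in probability. The claim follows from (3.2). ∎

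## S4 Proof of Proposition 4.1

The four extreme value copulas have the form $uv\exp\{R(-\log u,-\log v)\}$. Their formulas give $R(\varepsilon,1)<\varepsilon$ for all $\varepsilon>0$. They also give $R(\infty,1)=1$ in case 1 and $R(\infty,1)=\psi_2$ in case 2. Denote this value by $b$.

*Large losses.* Condition on $1-F_\zeta(\zeta)<v$ and let $v\to0$. By the definition of $R$, the pair $(1-F_\xi(\xi),1-F_\zeta(\zeta))/v$ converges in law on $(0,\infty]\times(0,1]$. Its first coordinate is finite with limiting probability $b$. On that part the mark converges, with $W>0$, $\xi^*=+\infty$ and $\Xi=1$.

The copula formula also gives, for $0<u<1$,
$$\mathbb P\big(F_\xi(\xi)\le u\mid1-F_\zeta(\zeta)<v\big)\to(1-b)u .$$
This accounts for the remaining mass $1-b$. On it, $\xi^*$ has the law of $\xi$ and $W=\Xi=0$.

*Large gains.* These matter only if $q_Y<1$. We have
$$\mathbb P\big(F_\xi(\xi)\le e^{-s}\mid F_\zeta(\zeta)\le e^{-t}\big)=e^{-s+R(s,t)} .$$
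For fixed $s$, this tends to $e^{-(1-R(1,\infty))s}$ as $t\to\infty$. So $\xi$ converges either to $-\infty$ or to a continuous law on $\mathbb R$.

For $s=\varepsilon t$, the probability tends to zero because $R(\varepsilon,1)<\varepsilon$. Condition A then gives $\Xi=0$, and hence $W=0$. Mixing the two signs with weights $q_Y$ and $1-q_Y$ proves cases 1 and 2.

*The $t$ distribution.* Given $\zeta=z$, the variable $\xi$ has the law of
$$\rho z+\{(\nu+z^2)(1-\rho^2)/(\nu+1)\}^{1/2}\,t_{\nu+1}.$$
As $|z|\to\infty$, the ratio $\xi/\zeta$ converges in law to $Z=\rho+\{(1-\rho^2)/(\nu+1)\}^{1/2}t_{\nu+1}$. Thus $W=|Z|^\nu>0$ almost surely, $\Xi=1$, and $b=r_0=\mathbb P(Z>0)$. ∎
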